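# Sharp Conditions for the Existence of Bayesian Equilibria in Routing Games with a Fleet and Selfish Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian routing games in which a coordinated fleet and a mass of selfish users act on private messages about a random state. Equilibria are known to exist when the delays are convex and the state and message sets are finite. We determine how far these assumptions can be relaxed, for families of smooth increasing delays that are closed under changes of scale, capacity and free-flow time. The answer depends on two curvature indices $k_-\le k_+$ of the family. With finite message sets, existence is guaranteed if and only if $k_-\ge0$. With arbitrary Borel message sets, it is guaranteed if and only if, in addition, $\sqrt{k_+}-\sqrt{k_-}\le2$. When the relevant condition fails, some game with two parallel links and finitely many states has no measurable ex ante $\varepsilon$-equilibrium for small $\varepsilon$. In particular, polynomial delays with bounded non-negative coefficients and degree at most 10 always admit an equilibrium, whereas delays of the form $b+af^{11}$ need not admit approximate ones.

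## I. Introduction

The predictions of a traffic model rest on the existence of an equilibrium. If all users are selfish, Wardrop equilibria [1] exist because they minimize a convex potential [2]. This argument is lost when part of the traffic belongs to a fleet whose coordinator minimizes the fleet's total travel time. Such mixed equilibria have instead been studied through fixed points and variational inequalities [3]–[6].

Ambrogio, Cianfanelli, Como and Frasca [7] recently added private information to this model. They prove that a Bayesian equilibrium exists if the delays are convex and the state and message sets are finite, and that it is unique under a further curvature bound. They leave continuous states and messages as a direction for future work. In general Bayesian games with a continuum of types, existence is known under absolutely continuous information [8] or under monotonicity of the payoff gradient [9]. Without such assumptions, measurable equilibria may fail to exist [10], and so may interim approximate equilibria [11]. Simon and Tomkowicz showed that even ex ante approximate equilibria may fail to exist, with three players [12] and later with two [13]. Those examples use payoffs designed separately for each player. They do not settle the question for routing, where everybody experiences the same increasing delays.

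In this paper, we find the exact limits of the existence result of [7]. In the spirit of Harks and Klimm's work on weighted congestion games [14], we characterize the families of delays that guarantee existence. We consider smooth increasing delays, uniformly bounded together with their derivatives on the feasible flows, and we allow links and states to differ in scale, capacity and free-flow time. For finite message sets, convexity of the delays can be weakened to convexity of the fleet's cost, and no further. For arbitrary message sets, convexity is not enough. For convex families, the necessary and sufficient condition is
$$f\tau''(f)\le(4+4\sqrt2)\,\tau'(f)\qquad\text{for all } f>0 .$$
Above this bound, a game on two parallel links can reproduce, to first order, any linear interaction among a few selfish messages. We use this to build a game that has no approximate equilibrium. The bound is not needed for strictly increasing convex delays if the selfish users' messages have a density.

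Section II presents the model. Section III proves the existence and non-existence results and combines them into the characterization. Section IV concludes.

## II. Model

### A. Transportation network

We follow [7], except that states and messages may be infinite. The network is a finite directed multigraph with link set $\mathcal E$, one origin and one destination. Let $\mathcal P\neq\emptyset$ be the set of simple paths joining them, $A$ the link-path incidence matrix, and $\Delta_{\mathcal P}$ the simplex over $\mathcal P$. The fleet and the selfish population have mass one each.

The state $W$ takes values in a standard Borel space $\mathcal W$. The delay $\tau_e(w,f)\ge0$ of link $e$ is measurable in $w$, and is $\mathcal C^2$ and non-decreasing in the aggregate flow $f$. Primes denote derivatives in $f$. Throughout, $\tau_e$ and $\tau_e'$ are bounded on $\mathcal W\times[0,2]$, which is automatic if $\mathcal W$ is finite.

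**Definition 1.** A *family* $\mathcal D$ is a non-empty set of $\mathcal C^2$ functions $\theta:\mathbb R_+\to\mathbb R_+$ with $\theta'>0$ on $(0,\infty)$. In a *$\mathcal D$-game*, every delay has the form
$$\tau_e(w,f)=a\,\theta(f/c)+b,$$
where $\theta\in\mathcal D$, $a,c>0$ and $b\ge0$ may depend on $e$ and $w$. With $\eta_\theta(f)=f\theta''(f)/\theta'(f)$, the *curvature indices* of $\mathcal D$ are
$$k_-=2+\min\{0,\inf\eta_\theta(f)\},\qquad k_+=2+\max\{0,\sup\eta_\theta(f)\},$$
where the infimum and supremum are over $\theta\in\mathcal D$ and $f>0$, and may be infinite.

The indices bound the curvature of the fleet's cost. If a link of a $\mathcal D$-game carries fleet flow $x$ and selfish flow $z$, with $f=x+z>0$, then
$$\frac{\partial^2}{\partial x^2}\big[x\tau(x+z)\big]=2\tau'(f)+x\tau''(f)=\tau'(f)\Big(2+\frac xf\,\eta_\theta(f/c)\Big).\tag{1}$$
The last factor lies in $[k_-,k_+]$.

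**Example 1.** Every convex family has $k_-=2$. The non-constant polynomials with non-negative coefficients and degree at most $n$ have $k_+=n+1$. So does the family $\{f^n\}$, which generates the BPR delays $b+af^n$. The families $\{\log(1+f)\}$ and $\{f/(1+f)\}$ have $(k_-,k_+)=(1,2)$ and $(0,2)$, respectively.

### B. Information

The coordinator observes a message $M\in\mathcal M$, and a typical selfish user observes $\bar M\in\bar{\mathcal M}$. Both sets are standard Borel, and the law of $(W,M,\bar M)$ is commonly known. As in [7], given $(W,M)$, the conditional law $\bar\pi(\cdot\,|\,W,M)$ of $\bar M$ is also the realized distribution of messages across the selfish population.

### C. Bayesian equilibria

Strategies are measurable maps $x:\mathcal M\to\Delta_{\mathcal P}$ and $y:\bar{\mathcal M}\to\Delta_{\mathcal P}$. They induce the random link flows
$$X=Ax(M),\qquad Z=\mathbf E[Ay(\bar M)\,|\,W,M],$$
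which take values in $[0,1]^{\mathcal E}$. Let $\mathcal X$ and $\mathcal Z$ be the sets of such flows. They are convex and weakly compact in $L^2$, being images of closed bounded convex sets of strategies under bounded linear maps. The fleet's cost is
$$\Phi(X,Z)=\mathbf E\sum_eX_e\,\tau_e(W,X_e+Z_e).$$
The *regrets* of the two populations are
$$R=\Phi(X,Z)-\inf_{\tilde X\in\mathcal X}\Phi(\tilde X,Z),\qquad 
\bar R=\sup_{\tilde Z\in\mathcal Z}\mathbf E\sum_e(Z_e-\tilde Z_e)\,\tau_e(W,X_e+Z_e).$$
Thus $\bar R$ is the average time that a selfish user would save by taking a best path given her message.

**Definition 2.** A pair $(X,Z)$ is an *$\varepsilon$-equilibrium* if $R\le\varepsilon$ and $\bar R\le\varepsilon$. It is a *Bayesian equilibrium* if $R=\bar R=0$.

**Remark 1.** For finite sets, this is the equilibrium notion of [7]. There the fleet may also send flow around cycles, which never lowers its cost. Our $\varepsilon$-equilibria are ex ante, so users who receive rare messages may behave arbitrarily. Their non-existence therefore implies that of interim $\varepsilon$-equilibria.

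## III. Main results

### A. Auxiliary two-link games

An *auxiliary game* has finitely many states and two parallel links, with delays $\tau_1=h(w,f)$ and $\tau_2=0$. For each $w$, the function $h(w,\cdot)$ is either a real constant or of the form
$$a\,\theta(f/c)+b,\qquad \theta\in\mathcal D,\quad a,c>0,\quad b\in\mathbb R.\tag{2}$$
Negative delays are allowed in these games. The symbols $x,y,X,Z$ then denote scalar flows on link 1.

**Lemma 1.** (i) If an auxiliary game has no $\varepsilon$-equilibrium, then some two-link $\mathcal D$-game with the same states and messages has no $(\varepsilon/2)$-equilibrium.

(ii) Let $k\in(k_-,k_+)\setminus\{2\}$ and $\alpha>0$. For every sufficiently small $x_0>0$, there are $z\in(0,1)$ and a function $h$ of the form (2) such that
$$h(x_0+z)=0,\qquad h'(x_0+z)=\alpha,\qquad 2\alpha+x_0h''(x_0+z)=k\alpha .$$

*Proof.* (i) Add the same large constant to both delays. This leaves the regrets unchanged and makes all additive constants non-negative. Then fix $\theta\in\mathcal D$ and add $a\theta(f)$ to each constant delay, where $0<a\theta(2)\le\varepsilon/4$. The result is a $\mathcal D$-game. Every path delay has changed by at most $\varepsilon/4$, so every regret has changed by at most $\varepsilon/2$.

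(ii) By Definition 1, $k=2+\gamma\,\eta_\theta(\hat f)$ for some $\theta\in\mathcal D$, $\hat f>0$ and $\gamma\in(0,1)$. Put $z=x_0(1/\gamma-1)$ and $c=(x_0+z)/\hat f$. Choose $a$ and $b$ to meet the first two conditions. The third follows from (1). ∎

The next lemma will let us assemble an arbitrary interaction from copies of a single one.

**Lemma 2.** Let $K\in\mathbb R^{2\times2}$ satisfy $K_{11}>0$, $K_{12}\ne K_{21}$, and $v^\top Kv<0$ for some $v\in\mathbb R_+^2$. Then every real $4\times4$ matrix is a finite sum of matrices $Q^\top KQ$ with $Q\in\mathbb R_+^{2\times4}$.

*Proof.* These sums form a convex cone $\mathcal C$. For $q\in\mathbb R_+^4$, the choices $Q=(1,0)^\top q^\top$ and $Q=vq^\top$ show that $\pm qq^\top\in\mathcal C$. Such matrices span the symmetric matrices, so $\mathcal C$ contains all symmetric matrices.

Now let the rows of $Q$ be distinct coordinate vectors $e_l^\top$ and $e_{l'}^\top$. The antisymmetric part of $Q^\top KQ$ is
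$$\tfrac12(K_{12}-K_{21})(e_le_{l'}^\top-e_{l'}e_l^\top).$$
It lies in $\mathcal C$, and exchanging $l$ and $l'$ reverses its sign. Hence $\mathcal C$ also contains all antisymmetric matrices. ∎

We now describe an interaction that no measurable rule can approximately satisfy. Label each vertex of the infinite rooted ternary tree with an independent uniform element of $\{\pm1\}^4$. Let $\mathcal T$ be the space of labelings, and $\omega\in\mathcal T$ the random labeling. Write $\xi=(\xi_0,\dots,\xi_3)$ for its root label and $T_1\omega,T_2\omega,T_3\omega\in\mathcal T$ for its three subtrees, and put $T_0\omega=\omega$. The subtrees are independent copies of $\omega$, independent of $\xi$. For measurable $s:\mathcal T\to[-1,1]$, define
$$Ls(\omega)=\frac{\xi_0}4+\sum_{l=1}^3\xi_l\,s(T_l\omega),\qquad g(s)=\mathbf E\big[\,|Ls|-s\,Ls\,\big].$$
We use the convention $\operatorname{sgn}0=1$.

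**Lemma 3.** Every measurable $s:\mathcal T\to[-1,1]$ satisfies $g(s)>g_0:=1/13312$.

*Proof.* Put $\sigma=\operatorname{sgn}s$ and $\sigma_l=\xi_l\,\sigma(T_l\omega)$. The majority of $\sigma_1,\sigma_2,\sigma_3$ is
$$\hat\sigma=\tfrac12(\sigma_1+\sigma_2+\sigma_3-\sigma_1\sigma_2\sigma_3).$$
We bound $p=\mathbb P(\sigma\ne\hat\sigma)$ from above and from below.

For the upper bound, consider the events
$$U=\{|s|<5/6\},\qquad B=\{|Ls|<1/4\},\qquad D=\{|Ls|-sLs\ge1/24\}.$$
Markov's inequality gives $\mathbb P(D)\le24g(s)$. Outside $B\cup D$ we have $s\operatorname{sgn}(Ls)>5/6$. There, $\omega\notin U$ and $\sigma=\operatorname{sgn}Ls$.

Condition on the three subtrees, and let $n_U$ be the number of them that lie in $U$.

- If $n_U=0$, then $Ls$ is within $3/4$ of the odd integer $\sigma_1+\sigma_2+\sigma_3$. So $B$ does not occur, and $\operatorname{sgn}Ls=\hat\sigma$.
- If $n_U\ge2$, then $B$ has conditional probability at most $1/2$. Indeed, flipping $\xi_0$ moves $Ls$ by $1/2$, so at most one value of $\xi_0$ gives $B$.
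- If $n_U=1$, say $T_1\omega\in U$, then $\sigma_2=\sigma_3$ implies $|Ls|\ge5/3-5/6-1/4>1/4$. So $B$ requires $\sigma_2\ne\sigma_3$, and then occurs for at most one value of $\xi_0$. Its conditional probability is at most $1/4$.

Therefore $\mathbb P(B)\le\mathbf E[n_U]/4=\frac34\mathbb P(U)$. Since $U\subseteq B\cup D$, we get $\mathbb P(U)\le4\mathbb P(D)$. Moreover, $\sigma=\hat\sigma$ whenever $n_U=0$ and $D$ fails. Hence
$$p\le\mathbb P(D)+3\mathbb P(U)\le13\,\mathbb P(D)\le312\,g(s).\tag{3}$$

For the lower bound, let $\mathcal A_t$ be generated by the labels at depth less than $t$, so that $\mathcal A_0$ is trivial. Put $\rho_t=\|\mathbf E[\sigma|\mathcal A_t]\|_2^2$. Martingale convergence gives $\rho_t\to1$.

We have $\mathbf E\hat\sigma=0$. By independence, $\mathbf E[\hat\sigma|\mathcal A_{t+1}]$ is obtained from the formula for $\hat\sigma$ by replacing each $\sigma_l$ with $\xi_l\,\mathbf E[\sigma|\mathcal A_t](T_l\omega)$. The four resulting terms are orthogonal because of the signs $\xi_l$. Thus
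$$\|\mathbf E[\hat\sigma|\mathcal A_{t+1}]\|_2^2=(3\rho_t+\rho_t^3)/4 .$$
Since $\mathbf E|\sigma-\hat\sigma|=2p$, and $|u^2-v^2|\le2|u-v|$ on $[-1,1]$, it follows that
$$\rho_0\le4p,\qquad\rho_{t+1}\le(3\rho_t+\rho_t^3)/4+4p .$$
If $p\le3/128$, induction gives $\rho_t\le1/2$ for all $t$, a contradiction. So $p>3/128$, and (3) yields the claim. ∎

**Remark 2.** The plan of this proof is due to Simon and Tomkowicz [12]: exclude mixing on a labeled tree, then run a recursion over its depth. They enforce a parity rule with multilinear payoffs. We need the sign of a linear expression, so we use majority, whose noise stability $(3\rho+\rho^3)/4$ is classical [15].

### B. Existence of Bayesian equilibria

We first treat information structures that provide compactness. Part (i) below is the argument of [7] under the hypothesis that it actually uses. Part (ii) is in the spirit of [8].

**Proposition 1.** A Bayesian equilibrium exists in each of the following cases.

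(i) The message sets are finite, and $2\tau_e'(w,x+z)+x\tau_e''(w,x+z)\ge0$ for all $e$, $w$ and $x,z\in[0,1]$.

(ii) The delays are strictly increasing and convex. Moreover, either $\mathcal M$ is countable, or the laws $\bar\pi(\cdot|w,m)$ all have densities with respect to one probability measure $\nu$. The latter holds if $\bar{\mathcal M}$ is countable.

*Proof.* The function
$$\bar\Phi(X,Z)=\mathbf E\sum_e\int_0^{X_e+Z_e}\tau_e(W,f)\,df$$
is convex in $Z$, and the first-order condition for minimizing it over $\mathcal Z$ is $\bar R=0$. It therefore suffices to find a Nash equilibrium of the two-player game with costs $\Phi$ and $\bar\Phi$. Both costs are Lipschitz in $L^2$.

(i) The action sets are finite-dimensional, compact and convex. Each cost is continuous, and convex in its owner's action. Such a game has a Nash equilibrium [16].

(ii) Each cost has an integrand that is strictly convex in its owner's flow. By weak compactness, each player has a best response, and it is unique.

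These responses are norm continuous. Let $Z_n\to Z$, with fleet responses $X_n$ and $X$. Then $(X_n)$ is a minimizing sequence for $\Phi(\cdot,Z)$, so
$$\tfrac12\Phi(X_n,Z)+\tfrac12\Phi(X,Z)-\Phi\big(\tfrac12(X_n+X),Z\big)\to0 .$$
The integrand of this expression is non-negative. Every subsequence thus has a further subsequence along which the integrand tends to zero almost surely. Along it, strict convexity on $[0,1]^{\mathcal E}$ forces $X_n\to X$ almost surely. Hence $X_n\to X$ in $L^2$. The same argument applies to $\bar\Phi$.

If $\mathcal M$ is countable, a diagonal argument shows that $\mathcal X$ is norm compact. In the density case, every sequence of selfish strategies has a weak-$*$ convergent subsequence in $L^\infty(\nu)$. The corresponding flows converge pointwise, so $\mathcal Z$ is norm compact. Apply Schauder's fixed point theorem, on the compact set, to the composition of the two responses. ∎

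The next result places no restriction on the information.

**Theorem 1.** Let $0\le k_-\le k_+$ satisfy $\sqrt{k_+}-\sqrt{k_-}\le2$. Assume that, for all $e$, $w$ and $x,z\in[0,1]$,
$$k_-\tau_e'\le2\tau_e'+x\tau_e''\le k_+\tau_e',\tag{4}$$
with derivatives evaluated at $(w,x+z)$. Then a Bayesian equilibrium exists.

*Proof.* Put $r=(1+\sqrt{k_-})^2$. For a fixed link and state, consider the map
$$(x,z)\mapsto\big(\tau(x+z)+x\tau'(x+z),\ r\,\tau(x+z)\big)\tag{5}$$
on $[0,1]^2$. Where $\tau'=0$, its Jacobian vanishes by (4). Elsewhere the Jacobian is
$$\tau'\begin{pmatrix}k&k-1\\ r&r\end{pmatrix},\qquad k=2+x\tau''/\tau'\in[k_-,k_+].$$
Its symmetric part is positive semidefinite, because $|\sqrt k-\sqrt r|\le1\le\sqrt r$ and
$$4kr-(k+r-1)^2=\big(1-(\sqrt k-\sqrt r)^2\big)\big((\sqrt k+\sqrt r)^2-1\big)\ge0 .$$
So (5) is monotone. Applying it to every link and realization defines a monotone operator $G$ on $\mathcal X\times\mathcal Z$, with values in $L^2$. This operator is continuous by bounded convergence.

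We use the Browder–Hartman–Stampacchia theorem [17, Ch. III]. It states that, for a continuous monotone operator $G$ on a non-empty closed bounded convex subset of a Hilbert space, some point $u$ of the subset satisfies $\langle G(u),\tilde u-u\rangle\ge0$ for all $\tilde u$ in the subset. Let $u=(X,Z)$ be such a point. Varying only $Z$ gives $\bar R=0$. Varying only $X$ gives the fleet's first-order condition. This implies $R=0$, since $k_-\ge0$ makes $\Phi$ convex in $X$. ∎

**Remark 3.** Weighting the players is Rosen's idea [18], and variational inequalities in $L^2$ were used for Bayesian games by Ui [9]. The uniqueness proof in [7] considers the Jacobian above with $r=1$, which requires $k<4$.

### C. Non-existence of approximate equilibria

We first show that the convexity of the fleet's cost cannot be dropped, even for the simplest information.

**Proposition 2.** If $k_-<0$, there are $\varepsilon>0$ and a two-link $\mathcal D$-game with no $\varepsilon$-equilibrium. The game has two states, an uninformed coordinator and fully informed selfish users.

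*Proof.* Apply Lemma 1(ii) with $k\in(k_-,0)$ and $\alpha=1$ to obtain $x_0,z_0\in(0,1)$ and $h$. Consider the auxiliary game with two equally likely states. Link 1 has delay $h$ in the first state and constant delay $-\beta$ in the second. If $z$ is the selfish flow in the first state, the fleet minimizes
$$F(x,z)=x\,\big(h(x+z)-\beta\big)\qquad\text{over }x\in[0,1].$$

Since $F_{xx}(x_0,z_0)=k<0$, the point $x_0$ does not minimize $F(\cdot,z_0)$ for any $\beta$. This function is strictly decreasing for large $\beta$ and strictly increasing for large $-\beta$. By continuity, we can choose $\beta$ so that its minima over $[0,x_0]$ and $[x_0,1]$ agree. It then has global minimizers $x_-<x_0<x_+$.

The total flow at a fleet optimum is non-decreasing in $z$, by the usual exchange argument [19]. Indeed, let $z<\tilde z$ have optimal total flows $f>\tilde f$. Both $\tilde f-z$ and $f-\tilde z$ are then feasible fleet flows. Adding the two optimality inequalities gives $(\tilde z-z)(h(f)-h(\tilde f))\le0$, which is impossible.

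Suppose that $(x,z)$ is part of an equilibrium, and recall that $h(x_0+z_0)=0$.

- If $z>z_0$, then $x+z\ge x_++z_0$. So $h(x+z)>0$, which forces $z=0$.
- If $z<z_0$, then $x+z\le x_-+z_0$. So $h(x+z)<0$, which forces $z=1$.
- If $z=z_0$, the selfish users use both links. So $h(x+z_0)=0$ and $x=x_0$, which is not optimal.

Each case is contradictory. The regrets are continuous on the compact strategy set $[0,1]^3$, so $\max\{R,\bar R\}$ has a positive minimum. Lemma 1(i) concludes the proof. ∎

Our main construction shows that the bound in Theorem 1 is exact.

**Theorem 2.** Let $k_-\ge0$ and $\sqrt{k_+}-\sqrt{k_-}>2$. There are $\varepsilon>0$ and a $\mathcal D$-game on two parallel links, with finitely many states and uncountable message sets, that has no $\varepsilon$-equilibrium.

*Proof.* By Lemma 1(i), it suffices to construct an auxiliary game with this property.

*Step 1: the fleet's reaction.* Choose $k_1,k_2\in(k_-,k_+)\setminus\{2\}$ such that the numbers $\lambda_i=\sqrt{k_i}>0$ satisfy $\lambda_2-\lambda_1>2$. Apply Lemma 1(ii) to each $k_i$, with $\alpha_i=1/\lambda_i$ and a common $x_0\in(0,1)$. This gives $z=(z_1,z_2)$ and functions $h_1,h_2$. Put $h_0=-x_0(\alpha_1+\alpha_2)$ and
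$$\varphi(x,\zeta)=x\,\big(h_0+h_1(x+\zeta_1)+h_2(x+\zeta_2)\big).$$
Since $k_-\ge0$, we have $\eta_\theta\ge-2$. By (1), there is therefore $\mu>0$ such that
$$\varphi_{xx}\ge\sum_{i=1}^2\frac{2\zeta_i}{x+\zeta_i}\,h_i'(x+\zeta_i)\ge\mu\qquad\text{for }x\in[0,1],\ \zeta_i\in[z_i/2,1].\tag{6}$$
At $(x_0,z)$ we have
$$\varphi_x=0,\qquad\varphi_{xx}=\lambda_1+\lambda_2,\qquad\varphi_{x\zeta_i}=(k_i-1)/\lambda_i .$$
By (6) and the implicit function theorem, for $\zeta$ near $z$ the minimizer $x^*(\zeta)$ of $\varphi(\cdot,\zeta)$ is interior and $\mathcal C^1$. Its partial derivatives at $z$ are $-(k_i-1)/(\lambda_i(\lambda_1+\lambda_2))$. Consequently, as $\delta\to0$ and uniformly for bounded $v\in\mathbb R^2$,
$$h_i\big(x^*(z+\delta v)+z_i+\delta v_i\big)=\delta\,(Kv)_i+o(\delta),\tag{7}$$
where
$$K=\frac1{\lambda_1+\lambda_2}\begin{pmatrix}\dfrac{1+\lambda_1\lambda_2}{k_1}&\dfrac{1-k_2}{\lambda_1\lambda_2}\\[2ex]\dfrac{1-k_1}{\lambda_1\lambda_2}&\dfrac{1+\lambda_1\lambda_2}{k_2}\end{pmatrix}.$$
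Here $K_{11}>0$ and $K_{12}\ne K_{21}$. For $v=(\lambda_1,\lambda_2)^\top$,
$$v^\top Kv=\frac{4-(\lambda_2-\lambda_1)^2}{\lambda_1+\lambda_2}<0 .$$
So Lemma 2 applies to $K$.

For each $\xi\in\{\pm1\}^4$, let $C^\xi$ be the $4\times4$ matrix, indexed by $0,\dots,3$, whose first row is $-(0,\xi_1,\xi_2,\xi_3)$ and whose other rows vanish. Write
$$C^\xi=\sum_{j=1}^N(Q^{\xi j})^\top KQ^{\xi j},\qquad Q^{\xi j}\in\mathbb R_+^{2\times4}.\tag{8}$$
Padding with zero matrices makes $N$ independent of $\xi$.

*Step 2: the game.* Draw independently a labeling $\omega\in\mathcal T$ with root label $\xi$, a uniform $J\in\{0,\dots,N\}$, and a uniform $I\in\{0,1,2\}$. Set
$$W=(\xi,J,I),\qquad M=(J,\omega),\qquad\bar{\mathcal M}=\mathcal T\cup\{\mathsf{on},\mathsf{off}\}.$$
Let $H_0$ bound $|h_0|,|h_1|,|h_2|$ on $[0,2]$, and put $H=3(N+1)(H_0+1)$. For a small $\delta>0$, the delays and the selfish users' messages are as follows.

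| $(J,I)$ | $h(W,f)$ | Messages to the selfish users |
|---|---|---|
| $(j,i)$ with $j,i\ge1$ | $h_i(f)$ | $T_l\omega$ to a fraction $2\delta Q^{\xi j}_{il}$, for $l=0,\dots,3$; $\mathsf{on}$ to a fraction $z_i-\delta\sum_lQ^{\xi j}_{il}$; $\mathsf{off}$ to the rest |
| $(j,0)$ with $j\ge1$ | $h_0$ | $\mathsf{on}$ to all |
| $(0,0)$ | $-\delta^2\xi_0/2$ | $\omega$ to all |
| $(0,1)$ | $-H$ | $\mathsf{on}$ to all |
| $(0,2)$ | $H$ | $\mathsf{off}$ to all |

A user who receives $T_l\omega$ sees only an element of $\mathcal T$, and is not told $l$. All fractions are non-negative for small $\delta$, because $0<z_i<1$. Let $\Lambda$ be a common Lipschitz constant of $h_1,h_2$ on $[0,2]$. None of $\mu,\Lambda,N,H$ depends on $\delta$.

*Step 3: reduction to an exact fleet response.* Suppose that $(x,y)$ induces an $\varepsilon$-equilibrium $(X,Z)$. By the choice of $H$,
$$\mathbf E\big[h(W,X+Z)\mathbf 1_{\bar M=\mathsf{on}}\big]\le-1,\qquad\mathbf E\big[h(W,X+Z)\mathbf 1_{\bar M=\mathsf{off}}\big]\ge1 .$$
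Thus $1-y(\mathsf{on})+y(\mathsf{off})\le\bar R\le\varepsilon$. Let $\hat Z$ be the flow obtained by resetting $y(\mathsf{on})=1$ and $y(\mathsf{off})=0$. Then $|Z-\hat Z|\le\varepsilon$.

On $\mathcal T$, put $s=2y-1$ and $\mathbf s=(s(T_l\omega))_{l=0}^3$. On the event $(J,I)=(j,i)$ with $j,i\ge1$, the table gives
$$\hat Z=z_i+\delta\,(Q^{\xi j}\mathbf s)_i .$$
Against $\hat Z$, the fleet's conditional cost of playing $x$ at the message $(j,\omega)$, $j\ge1$, is therefore $\frac13\varphi(x,z+\delta Q^{\xi j}\mathbf s)$.

Define $X^*=x^*(z+\delta Q^{\xi J}\mathbf s)$ if $J\ge1$, and $X^*=X$ if $J=0$. This is a measurable function of $M$, so $X^*\in\mathcal X$. For small $\delta$, (6) gives
$$\frac\mu6\,\|X-X^*\|_2^2\le\Phi(X,\hat Z)-\Phi(X^*,\hat Z)\le(1+2\Lambda)\,\varepsilon .$$
Write $h^*=h(W,X^*+\hat Z)$. It follows that
$$\mathbf E\,\big|h(W,X+Z)-h^*\big|\le\Lambda\varepsilon+\Lambda\sqrt{6(1+2\Lambda)\varepsilon/\mu}=:\psi(\varepsilon).\tag{9}$$

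*Step 4: a profitable deviation.* Let $\tilde y=(1+\operatorname{sgn}Ls)/2$ on $\mathcal T$ and $\tilde y=y$ on $\{\mathsf{on},\mathsf{off}\}$, and let $\tilde Z$ be its flow. Put $\phi=y-\tilde y$ and $\boldsymbol\phi=(\phi(T_l\omega))_{l=0}^3$.

The difference $Z-\tilde Z$ equals $2\delta(Q^{\xi j}\boldsymbol\phi)_i$ in the first row of the table. It equals $\phi(\omega)$ in the third row, and zero in the others. By (7) and (8),
$$\begin{aligned}
\mathbf E[(Z-\tilde Z)h^*]
&=\frac{2\delta^2}{3(N+1)}\Big(\mathbf E\Big[\sum_{j=1}^N(Q^{\xi j}\boldsymbol\phi)^\top KQ^{\xi j}\mathbf s-\frac{\xi_0}4\phi(\omega)\Big]+o(1)\Big)\\
&=\frac{2\delta^2}{3(N+1)}\big(-\mathbf E[\phi\,Ls]+o(1)\big)\\
&=\frac{\delta^2}{3(N+1)}\big(g(s)+o(1)\big).
\end{aligned}$$
The last line uses $\phi=(s-\operatorname{sgn}Ls)/2$. The error $o(1)$ tends to zero with $\delta$ uniformly over all strategies, since $\mathbf s$ and $\boldsymbol\phi$ lie in $[-1,1]^4$.

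Fix $\delta$ so small that this error is at most $g_0/2$ in absolute value. Lemma 3 and (9) then give
$$\varepsilon\ge\bar R\ge\frac{\delta^2g_0}{6(N+1)}-\psi(\varepsilon).$$
Since $\psi(\varepsilon)\to0$ as $\varepsilon\to0$, this is false for all sufficiently small $\varepsilon$. ∎

**Remark 4.** The proof applies unchanged if the coordinator may also use an independent private random number, because (6) holds for each realization. Discretizing the messages does not help either. The equilibria of a finite approximation, used as strategies in the original game, have regret bounded away from zero however fine the approximation is.

### D. Characterization

We can now state the complete answer.

**Theorem 3.** Let $\mathcal D$ be a family with curvature indices $k_-$ and $k_+$.

(i) Every $\mathcal D$-game with finite message sets has a Bayesian equilibrium if and only if $k_-\ge0$.

(ii) Every $\mathcal D$-game has a Bayesian equilibrium if and only if
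$$k_-\ge0\qquad\text{and}\qquad\sqrt{k_+}-\sqrt{k_-}\le2 .$$

If the condition in (i) or (ii) fails, some game of the corresponding class, with two parallel links and finitely many states, has no $\varepsilon$-equilibrium for some $\varepsilon>0$.

*Proof.* By (1), the delays of a $\mathcal D$-game satisfy the inequalities (4) for whichever of the indices are finite. Sufficiency follows from Proposition 1(i) and Theorem 1. Necessity and the last statement follow from Proposition 2 and Theorem 2. ∎

For convex families, $k_-=2$, and condition (ii) becomes $\eta_\theta\le4+4\sqrt2$. For the family $\{f^n\}$ with real $n\ge2$, it reads
$$n\le5+4\sqrt2\approx10.66 .$$
Example 1 also gives the following largest degrees at which polynomials with non-negative coefficients guarantee existence under all information structures.

| Other delays allowed | $k_-$ | Largest degree |
|---|---|---|
| none | 2 | 10 |
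| $\log(1+f)$ | 1 | 8 |
| $f/(1+f)$ | 0 | 3 |

In particular, the guarantee is not preserved under unions of families. The standard quartic BPR delays have it, and so do the saturating delays generated by $f/(1+f)$. A two-link game that uses both kinds can have no $\varepsilon$-equilibrium for small $\varepsilon$.

## IV. Conclusion

We have characterized the families of smooth increasing delays, closed under changes of scale, capacity and free-flow time, that guarantee a Bayesian equilibrium between a fleet and selfish users. The existence theorem of [7] extends to arbitrary state and message sets for polynomials with bounded non-negative coefficients up to degree 10. At degree 11 it fails even in approximate form, on two links and with finitely many states. For strictly increasing convex delays, any such failure requires uncountable message sets and selfish message laws with no common dominating measure. We have not optimized the regret in our examples. It remains to determine how large the unavoidable regret can be as a function of the degree, and how the characterization changes with several fleets.

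## References

[1] J. G. Wardrop, "Some theoretical aspects of road traffic research," *Proc. Inst. Civil Engineers*, 1(3), 325–362, 1952.

[2] M. Beckmann, C. B. McGuire and C. B. Winsten, *Studies in the Economics of Transportation*, Yale University Press, 1956.

[3] P. T. Harker, "Multiple equilibrium behaviors on networks," *Transportation Science*, 22(1), 39–46, 1988.

[4] T. Boulogne, E. Altman, H. Kameda and O. Pourtallier, "Mixed equilibrium (ME) for multiclass routing games," *IEEE Trans. Automatic Control*, 47(6), 903–916, 2002.

[5] G. Nilsson, P. Grover and U. Kalabić, "Assignment and control of two-tiered vehicle traffic," *57th IEEE CDC*, 1023–1028, 2018.

[6] T. Toso, F. Parise, P. Frasca and A. Y. Kibangou, "On the impact of coordinated fleets size on traffic efficiency," *63rd IEEE CDC*, 4173–4178, 2024.

[7] A. Ambrogio, L. Cianfanelli, G. Como and P. Frasca, "Bayesian equilibria of heterogeneous non-atomic routing games with private information," arXiv:2606.05424, 2026.

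[8] P. Milgrom and R. Weber, "Distributional strategies for games with incomplete information," *Math. Oper. Res.*, 10(4), 619–632, 1985.

[9] T. Ui, "Bayesian Nash equilibrium and variational inequalities," *J. Math. Economics*, 63, 139–146, 2016.

[10] R. S. Simon, "Games of incomplete information, ergodic theory, and the measurability of equilibria," *Israel J. Math.*, 138, 73–92, 2003.

[11] Z. Hellman, "A game with no Bayesian approximate equilibria," *J. Economic Theory*, 153, 138–151, 2014.

[12] R. S. Simon and G. Tomkowicz, "A Bayesian game without $\varepsilon$-equilibria," *Israel J. Math.*, 227, 2018; arXiv:1702.02090.

[13] R. S. Simon and G. Tomkowicz, "A measure theoretic paradox from a continuous colouring rule," arXiv:2203.11158, 2022.

[14] T. Harks and M. Klimm, "On the existence of pure Nash equilibria in weighted congestion games," *Math. Oper. Res.*, 37(3), 419–436, 2012.

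[15] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[16] G. Debreu, "A social equilibrium existence theorem," *Proc. Natl. Acad. Sci.*, 38(10), 886–893, 1952.

[17] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, 1980.

[18] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave $n$-person games," *Econometrica*, 33(3), 520–534, 1965.

[19] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, 26(2), 305–321, 1978.
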